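# Optimal observation times in the Vasicek model driven by tempered fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-ergodic Vasicek model driven by a tempered fractional Brownian motion when only $n$ observations may be made, at freely chosen times. For every $H>0$ we find the exact asymptotics of the minimax quadratic risk for the drift intercept, over all sequential designs and all estimators. The risk has order $n^{-3(2H+1)/(2H+3)}$. The optimal design is explicit, asymptotically unique and not equidistant. It is determined by the extremal function of an inequality of Sz.-Nagy.

## 1. Introduction

The purpose of this paper is to determine when a tempered fractional Vasicek process should be observed if only $n$ observations are allowed, and how accurately its drift can then be estimated. The process solves

$$dY_t=(a+bY_t)\,dt+\sigma\,dB_{H,\lambda}(t),\qquad Y_0=y_0,\tag{1.1}$$

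where $a,y_0\in\mathbb R$, $b,\sigma>0$, and $B_{H,\lambda}$ is the tempered fractional Brownian motion (TFBM) of [9].

Mishura and Ralchenko [10] constructed strongly consistent least-squares estimators of $(a,b)$ from a continuous record on $[0,T]$. Mishura, Ralchenko and Dehtiar [11] found their limit laws, with rate $T$ for $a$ and rate $e^{bT}$ for $b$. Two late observations already determine $b$ with exponential accuracy, so our question concerns $a$.

For Wiener noise the answer is simple. A step of length $h$ contributes Fisher information $2b^{-1}\sigma^{-2}\tanh(bh/2)$ about $a$. One should therefore take the steps long, and the rate is $\sqrt n$.

Tempering changes this. The fast rate in [11] comes from cancellation in the noise, which a sparse sample does not see. Informally, $n$ observations spread over a period $T$ give a variance of order

$$T^{-3}+T^{2H}n^{-2H-1},$$

where the second term is caused by aliasing. So observing for too long is harmful.

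We prove that the best rate is $n^{3(2H+1)/(4H+6)}$, which is faster than $\sqrt n$ for every $H>0$. We also find the exact constant, a procedure that attains it without knowledge of $b$, $\sigma$ or $y_0$, and the only possible limiting shape of an optimal non-random design.

Continuous-record estimation in non-ergodic Gaussian Vasicek models was studied in [6], and discretized estimators for the fractional Ornstein–Uhlenbeck process in [8]. For TFBM with a linear trend, which is (1.1) with $b=0$, El Omari and Nadarajah [5] obtained rate $n$ at a fixed sampling step. We show that for $b>0$ a fixed step gives at most $\sqrt n$.

It is classical that a zero of the spectral density at the origin accelerates estimation of the mean of a stationary sequence [18, 1]; see [16] for recent efficiency results. In all these papers the observation times are prescribed.

Optimal designs under correlated errors go back to Sacks and Ylvisaker [13]. Sharp results for integer smoothness are in [2, 12], and Stein [14] analysed regular designs for fractional smoothness. There the interval and the integral to be approximated are given. Here the time axis is unbounded, and the horizon, the weights and the design must be found together. To our knowledge this problem has not been considered before. It leads to the inequality of Sz.-Nagy [15].

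Section 2 describes the procedure and states the main result, which is proved in Section 3. Subsection 3.1 reduces the problem to minimizing the variance of a weighted mean. Subsections 3.2 and 3.3 give matching bounds for this variance, and Subsection 3.4 completes the proof. Two auxiliary quadrature estimates are proved in Appendices A and B.

## 2. Model description and main result

### 2.1. Tempered fractional Brownian motion

Let $H,\lambda>0$, put $s=H+\frac12$, and let $W$ be a two-sided Wiener process. Then $B_{H,\lambda}(t)=X_t-X_0$, where

$$X_t=\int_{-\infty}^te^{-\lambda(t-x)}(t-x)^{H-1/2}\,dW_x .$$

We take the continuous version of the stationary Gaussian process $X$. By Plancherel's theorem,

$$\mathbf E X_tX_0=\frac{\Gamma(s)^2}{2\pi}\int_{\mathbb R}\frac{e^{i\omega t}}{(\lambda^2+\omega^2)^{s}}\,d\omega .\tag{2.1}$$

### 2.2. Designs and estimators

A *design of size $n$* is a sequence of times $t_1,\dots,t_n\ge0$ in which each $t_i$ is a measurable function of $Y_{t_1},\dots,Y_{t_{i-1}}$. The times need not increase. An *estimator* is a measurable function of $Y_{t_1},\dots,Y_{t_n}$.

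Put

$$q=\frac1{H+1},\qquad p=\frac1{1-q}=1+\frac1H,\qquad c_H=\sum_{j\in\mathbb Z\setminus\{0\}}|2\pi j|^{-2s}.$$

Define a function $u$ parametrically by

$$x(\theta)=2p\int_0^\theta\sin^p\varphi\,d\varphi,\qquad u(x(\theta))=\sin^{2p}\theta,\qquad 0\le\theta\le\pi,$$

and let $u=0$ outside $[0,I_0]$, where $I_0=x(\pi)$. Write $I_q=\int u^q$ and $I_1=\int u$. In terms of the beta function,

$$I_0=2p\,\mathrm B\big(1+\tfrac1{2H},\tfrac12\big),\qquad I_q=2p\,\mathrm B\big(1+\tfrac3{2H},\tfrac12\big),\qquad I_1=\tfrac{2+q}{3}I_q .$$

The optimal time scale and risk will be

$$L_n=L_n(b)=\left(\frac{q}{2c_Hb^2}\Big(\frac n{\lambda I_q}\Big)^{2H+1}\right)^{\frac1{2H+3}},\qquad r_n^2=\frac{\sigma^2\,\Gamma(s)^2}{2\lambda^{2s}I_1L_n^3}.\tag{2.2}$$

Let $n\ge5$, $N=n-3$ and $\ell=\log^2n$. For $1\le i\le N-1$, let $\theta_i$ be the $i/N$-quantile of the density proportional to $\sin^{1+3/H}\theta$ on $[0,\pi]$. Put $w_i=\sin^2\theta_i/\sum_j\sin^2\theta_j$. Our procedure has three steps.

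1. Observe $Y_\ell$ and $Y_{\ell+1}$. Put $\tilde b=\max\{\log|Y_{\ell+1}/Y_\ell|,\,1/n\}$ and $\tilde L=L_n(\tilde b)$.
2. Observe $Y$ at the times $t_i=\ell+1+\tilde L\,x(\theta_i)$, $1\le i\le N-1$.
3. Observe $Y_T$ and $Y_{T+1}$, where $T=2\ell+1+\tilde LI_0$. Put $\hat b=\log|Y_{T+1}/Y_T|$.

The estimator $\hat a_n$ is the projection onto $[-n^2,n^2]$ of

$$-\hat b\sum_{i=1}^{N-1}w_i\Big(Y_{t_i}-e^{-\hat b(T-t_i)}Y_T\Big).\tag{2.3}$$

The procedure makes $n$ observations in chronological order and depends only on $H$ and $\lambda$.

### 2.3. Main result

**Theorem 2.1.** *Let $H,\lambda,b,\sigma>0$ and $y_0\in\mathbb R$, and let $\mathcal A$ be a bounded open interval.*

*(i) For any designs of size $n$ and any estimators $\tilde a_n$, which may depend on all parameters except $a$,*

$$\liminf_{n\to\infty}\ r_n^{-2}\sup_{a\in\mathcal A}\mathbf E_a(\tilde a_n-a)^2\ge1.\tag{2.4}$$

*(ii) The estimator $\hat a_n$ attains this bound. Namely, $r_n^{-2}\mathbf E_a(\hat a_n-a)^2\to1$ uniformly in $a\in\mathcal A$, and*

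$$r_n^{-1}(\hat a_n-a)\xrightarrow{d}\mathcal N(0,1).$$

*(iii) Suppose that non-random designs $t_{1,n},\dots,t_{n,n}$ admit estimators for which the expression in (2.4) tends to $1$. Then there are shifts $z_n$ such that*

$$\frac1n\sum_{i=1}^n\delta_{(t_{i,n}-z_n)/L_n}\longrightarrow\frac{u(x)^q}{I_q}\,dx\quad\text{weakly}.$$

**Remark 2.2** (The optimal horizon). By (iii), almost all points of an optimal non-random design fall in a window of length asymptotic to $T_n=I_0L_n\asymp n^{(2H+1)/(2H+3)}$. Equidistant designs are never asymptotically optimal. Note that $r_n\asymp T_n^{-3/2}$, while the least-squares estimator of [11], given the whole path on $[0,T_n]$, has error of order $T_n^{-1}$.

**Remark 2.3** (Examples). For $H=\frac12$,

$$r_n^2=\frac98\sqrt{\frac6{35}}\;\frac{\sigma^2b^{3/2}}{\lambda^{1/2}\,n^{3/2}},\qquad T_n=\sqrt{\frac{70\,n}{3b\lambda}} .$$

For $H=1$ the rate is $n^{9/10}$, and the graph of the design density is a rescaled arch of a cycloid.

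**Remark 2.4** (Equidistant observations). Let $t_i=ih$, where $h=h_n\le1$ and $T=nh\to\infty$. There is $c>0$ such that, for any estimators and all large $n$,

$$\sup_{a\in\mathcal A}\mathbf E_a(\tilde a_n-a)^2\ge c\,\big(T^{-3}+h^{2H+1}T^{-1}\big).\tag{2.5}$$

Thus no estimator has quadratic risk $O(T^{-2})$, corresponding to the rate in [11], unless $Th^{2H+1}$ stays bounded.

## 3. Proofs

For a finite signed measure $\nu$ and a weight $w\ge0$, write

$$\hat\nu(\omega)=\int e^{-i\omega t}\nu(dt),\qquad\|\nu\|_w^2=\frac1{2\pi}\int|\hat\nu(\omega)|^2w(\omega)\,d\omega .$$

Integrable functions are identified with measures. A *rule* is a finitely supported signed measure of total mass one. Put

$$f(\omega)=\frac{\omega^2}{(b^2+\omega^2)(\lambda^2+\omega^2)^s},\qquad A=\frac1{b^2\lambda^{2s}},\qquad\mathcal E_n=\frac A{2I_1L_n^3}.$$

Then $r_n^2=b^2\sigma^2\Gamma(s)^2\mathcal E_n$. Also $f(\omega)\le\min\{A\omega^2,|\omega|^{-2s}\}$, with $f\sim A\omega^2$ at zero and $f\sim|\omega|^{-2s}$ at infinity.

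The definitions give $u'^2=u^q-u$ and

$$D:=\int u'^2=2\int_0^1\sqrt{y^q-y}\,dy=I_q-I_1=\tfrac{1-q}3I_q,\qquad D+\tfrac q2I_q=\tfrac12I_1,\tag{3.1}$$

$$c_HL_n^{2H}n^{-2s}=\tfrac q2I_q^{-2s}AL_n^{-3}.\tag{3.2}$$

We shall show that the infimum of $\|\mu\|_f^2$ over rules with $n$ atoms is asymptotic to $\mathcal E_n$, and then deduce the theorem. Below, $C$ denotes constants that may change from line to line.

### 3.1. Representation of the observations

**Lemma 3.1.** *There is a centered stationary Gaussian process $S$, not depending on $a$, such that*

$$Y_t=-\frac ab+\sigma S_t+\zeta e^{bt},\qquad\zeta=y_0+\frac ab-\sigma S_0,\tag{3.3}$$

*and $\operatorname{Var}\int S\,d\mu=\Gamma(s)^2\|\mu\|_f^2$ for every rule $\mu$.*

*Proof.* Put $S_t=X_t-b\int_t^\infty e^{-b(r-t)}X_r\,dr$. Then $(S-X)'=bS$, so the right-hand side of (3.3) solves (1.1). The filter taking $X$ to $S$ has transfer function $-i\omega/(b-i\omega)$. The variance formula now follows from (2.1). ∎

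The next lemma is the standard argument that adaptation does not help in Gaussian linear problems; compare [17].

**Lemma 3.2.** *Let $0<\varrho_n\to0$. Suppose that, for each realization of the $n$-th design, every rule $\mu$ supported in $\{0,t_1,\dots,t_n\}$ satisfies $b^2\sigma^2\Gamma(s)^2\|\mu\|_f^2\ge\varrho_n^2$. Then (2.4) holds with $\varrho_n$ in place of $r_n$.*

*Proof.* Put $\bar Y_t=-a/b+\sigma S_t$. Since $Y_t=\bar Y_t+(y_0-\bar Y_0)e^{bt}$, we only enlarge the data by revealing $\bar Y_0,\bar Y_{t_1},\dots,\bar Y_{t_n}$. Repeated times can be ignored.

The likelihood is a product of successive Gaussian conditional densities. It therefore equals the likelihood of the non-random design consisting of the realized times. As a function of $a$, it is proportional to a normal density whose variance is that of the best linear unbiased estimator, namely $b^2\sigma^2\Gamma(s)^2\min_\mu\|\mu\|_f^2\ge\varrho_n^2$.

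Give $a$ a normal prior with mean in $\mathcal A$ and variance $\varrho_n$. The posterior variance, and hence the Bayes risk, is at least $(\varrho_n^{-1}+\varrho_n^{-2})^{-1}\sim\varrho_n^2$. We may assume that $\tilde a_n$ takes values in the closure of $\mathcal A$. Then the values $a\notin\mathcal A$ contribute only $O(e^{-c/\varrho_n})$ to its integrated risk, for some $c>0$. ∎

### 3.2. Lower bound for the variance of a rule

The first lemma is a case of Sz.-Nagy's inequality [15]. We include a proof because we also need its stability.

**Lemma 3.3.** *Let $v\ge0$ be Lipschitz and compactly supported, with $\int v=I_1$. Then*

$$\Phi(v):=\int v'^2+\frac q2I_q^{-2s}\Big(\int v^q\Big)^{2/q}\ge\frac{I_1}2 .$$

*If $\Phi(v_n)\to I_1/2$ for such functions $v_n$, then $v_n^q\to u^q$ in $L^1$ after suitable translations.*

*Proof.* Put $P=\int v'^2$, $z=I_q^{-1}\int v^q$, $M=\max v$ and $\bar v=v/M$. Since $\bar v$ goes from $0$ to $1$ and back, (3.1) gives $D\le\int|\bar v'|\sqrt{\bar v^q-\bar v}$. By the Cauchy–Schwarz and Young inequalities,

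$$D^2\le\frac{PI_q}3\Big(3zM^{-2-q}-(2+q)M^{-3}\Big)\le PD\,z^{3p}.\tag{3.4}$$

Hence $\Phi(v)\ge Dz^{-3p}+\frac q2I_qz^{2/q}$. This function of $z$ is strictly convex. By (3.1) it has its minimum at $z=1$, where it equals $I_1/2$.

If $\Phi(v_n)\to I_1/2$, then $z\to1$ and $P\to D$, and (3.4) forces $M\to1$. Translate $v_n$ so that it has a maximum at $I_0/2$, and put $\varsigma(x)=\operatorname{sgn}(x-I_0/2)$. Then

$$\int\Big(\bar v_n'+\varsigma\sqrt{\bar v_n^q-\bar v_n}\Big)^2=\int\bar v_n'^2+\int(\bar v_n^q-\bar v_n)-2D\to0 .$$

The functions $\bar v_n$ are equicontinuous. Every locally uniform limit $v$ solves $v'=-\varsigma\sqrt{v^q-v}$ with $v(I_0/2)=1$. So $v$ is $u$ with a plateau possibly inserted at its maximum. Fatou's lemma gives $\int v\le I_1$, which excludes the plateau.

Thus $v_n\to u$ pointwise. Since $\int v_n^q\to I_q$, Scheffé's lemma finishes the proof. ∎

The following inequality is the key step. It separates the low-frequency cost of an arbitrary rule from its aliasing cost.

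**Proposition 3.4.** *For every $\varepsilon>0$ there is $K\ge1$ with the following property. For every rule $\mu$ there is a real function $\phi\in C_c^\infty(\mathbb R)$ that has integral one, vanishes at distance greater than $K$ from the atoms of $\mu$, and satisfies*

$$(1+\varepsilon)\|\mu\|_f^2\ge A\int\phi'^2+c_H\int\frac{\phi(y)^2}{(k(y)+K)^{2s}}\,dy .\tag{3.5}$$

*Here $k(y)$ is the number of atoms of $\mu$ in $[y-\frac12,y+\frac12]$.*

*Proof.* Choose a smooth $\chi\ge0$ supported in $[-\frac12,\frac12]$, with $\int\chi^2=1$ and $\|\chi\|_\infty^{4s}<1+\varepsilon$. Choose a probability density $\psi\in C_c^\infty$ such that

$$A\omega^2|\hat\psi(\omega)|^2\le(1+\varepsilon)f(\omega)\quad\text{for all }\omega .\tag{3.6}$$

Any sufficiently wide dilation of a fixed density will do, because $f/(A\omega^2)$ is positive, continuous, equal to $1$ at zero and only polynomially decreasing.

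Put $\phi=\mu*\psi$. For $\kappa\ge1$ let $w_\kappa(\omega)=(\kappa+\omega^2)^{-s}$. Consider the localized measures

$$\nu_y(dx)=\chi(x)\big(\mu(y+dx)-\phi(y)\,dx\big).$$

The Fourier transform of $y\mapsto\hat\nu_y(\xi)$ is $\hat\mu(\omega)\big(\hat\chi(\xi-\omega)-\hat\psi(\omega)\hat\chi(\xi)\big)$. Plancherel's theorem gives

$$\int\|\nu_y\|_{w_\kappa}^2\,dy=\|\mu\|_{m_\kappa}^2,\qquad m_\kappa(\omega)=\big\|(e^{i\omega\,\cdot}-\hat\psi(\omega))\chi\big\|_{w_\kappa}^2 .\tag{3.7}$$

We have $m_\kappa\le m_1$, and $m_1(\omega)\sim|\omega|^{-2s}$ at infinity by dominated convergence. Since $w_\kappa\le\kappa^{-s}$, we also have $m_\kappa(\omega)\le C\kappa^{-s}\omega^2$, with $C$ independent of $\kappa$.

We claim that for large $\kappa$,

$$A\omega^2|\hat\psi(\omega)|^2+m_\kappa(\omega)\le(1+2\varepsilon)f(\omega)\quad\text{for all }\omega.\tag{3.8}$$

Outside a bounded interval independent of $\kappa$, this follows from the asymptotics of $m_1$ and the rapid decay of $\hat\psi$. On that interval it follows from (3.6), since $m_\kappa\le\varepsilon f$ there once $\kappa$ is large.

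Fix such a $\kappa$. Let $e(k)$ be the infimum of $\|\nu-\chi\|_{w_\kappa}^2$ over signed measures $\nu$ with at most $k$ atoms. Then $\|\nu_y\|_{w_\kappa}^2\ge\phi(y)^2e(k(y))$.

By Proposition A.3, $(1+\varepsilon)e(k)\ge c_Hk^{-2s}$ for large $k$. As $e$ is non-increasing, it is positive everywhere. So for large $K$ we have $(1+\varepsilon)e(k)\ge c_H(k+K)^{-2s}$ for all $k\ge0$. Enlarge $K$ so that $\psi$ is supported in $[-K,K]$.

Integrating (3.8) against $|\hat\mu|^2/(2\pi)$ and using (3.7), we get (3.5) with the factor $(1+\varepsilon)(1+2\varepsilon)$. This suffices, as $\varepsilon$ is arbitrary. ∎

**Proposition 3.5.** *If $\mu_n$ are rules with at most $n$ atoms, then $\liminf\|\mu_n\|_f^2/\mathcal E_n\ge1$. If this ratio tends to $1$, then for some shifts $z_n$ the measures $n^{-1}\sum_{t\in\operatorname{supp}\mu_n}\delta_{(t-z_n)/L_n}$ converge weakly to $u^q\,dx/I_q$.*

*Proof.* Write $L=L_n$. Passing to a subsequence, we may assume that $\|\mu_n\|_f^2\le C\mathcal E_n$. Apply Proposition 3.4 with $\varepsilon\to0$ so slowly that $K\le\log n$.

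We first show that very small values of $\phi$ carry little mass. We have $\int k\le n$ and $|\{\phi\ne0\}|\le2Kn$. By Hölder's inequality, (3.5) and (3.2),

$$\int|\phi|^q\le\Big(\int\frac{\phi^2}{(k+K)^{2s}}\Big)^{q/2}\Big(\int_{\{\phi\ne0\}}(k+K)\Big)^{sq}\le CK^2L^{1-q}.$$

Put $\phi_*=(\phi-1/n)_+$ and $E=\{\phi>1/n\}$. Since $L/n$ decays polynomially,

$$K|E|\le Kn^q\int|\phi|^q=o(n),\qquad\int\phi_*\ge1-n^{q-1}\int|\phi|^q=1-o(1).$$

Now rescale:

$$v_n(x)=\frac{I_1L\,\phi_*(Lx)}{\int\phi_*},\qquad\rho_n(x)=\frac Ln\big(k(Lx)+K\big)\mathbf 1_E(Lx).$$

Then $\int v_n=I_1$ and $J_n:=\int\rho_n\le1+o(1)$. From (3.5) and (3.2),

$$(1+o(1))\frac{\|\mu_n\|_f^2}{\mathcal E_n}\ge\frac2{I_1}\Big(\int v_n'^2+\frac q2I_q^{-2s}\int_{\{v_n>0\}}v_n^2\rho_n^{-2s}\Big).\tag{3.9}$$

Let $\pi_n=v_n^q/\int v_n^q$. Since $2/q=2s+1$, Jensen's inequality gives

$$\int_{\{v_n>0\}} v_n^2\rho_n^{-2s}\ge\Big(\int v_n^q\Big)^{2/q}J_n^{-2s}\exp\big\{2s\,\mathrm{KL}(\pi_n\,\|\,\rho_n/J_n)\big\},$$

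where $\mathrm{KL}\ge0$ is the Kullback–Leibler divergence. Lemma 3.3 now yields the first assertion.

If $\|\mu_n\|_f^2/\mathcal E_n\to1$, the same inequalities force $\Phi(v_n)\to I_1/2$, $J_n\to1$ and $\mathrm{KL}\to0$. By Lemma 3.3 and Pinsker's inequality, translates of $\rho_n$ converge in $L^1$ to $u^q/I_q$.

Since $K|E|=o(n)$ and $\int k\le n$, the same is true of the functions $Lk(Lx)/n$. These are the rescaled counting measures smoothed over intervals of length $1/L\to0$. The second assertion follows. ∎

### 3.3. Variance for the proposed design

**Proposition 3.6.** *The rule $\mu_n^*=\sum_{i=1}^{N-1}w_i\delta_{L_nx(\theta_i)}$ satisfies $\|\mu_n^*\|_f^2\sim\mathcal E_n$.*

*Proof.* By Proposition 3.5, only the upper bound is needed. Write $L=L_n$. Let $\tau$ be the quantile function of the density $u^q/I_q$, and put

$$g=\frac{u(\tau)\tau'}{I_1}=\frac{I_q}{I_1}\,u(\tau)^{1-q}\quad\text{on }(0,1).$$

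Then $\tau(i/N)=x(\theta_i)$, the numbers $g(i/N)$ are proportional to $w_i$, and $\int_0^1g=1$. Hence, up to a factor $1+o(1)$, the rule $\mu_n^*$ equals

$$\phi_L+\Delta_N[L\tau,g],\qquad\phi_L(t)=\frac{u(t/L)}{LI_1},$$

where

$$\Delta_N[\tau,g]=\frac1N\sum_{i}g(i/N)\,\delta_{\tau(i/N)}-\int g(y)\,\delta_{\tau(y)}\,dy .\tag{3.10}$$

Fix a smooth non-decreasing function $\eta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $j\ge3$, put $g^{(j)}(y)=g(y)\,\eta(2^jy)\,\eta(2^j(1-y))$.

*The interior part.* Since $f\le A\omega^2$, we have $\|\phi_L\|_f^2\le ADI_1^{-2}L^{-3}$. The frequencies $|\omega|>1$ contribute $o(L^{-3})$ to this norm, because $u'\in L^2$.

By Lemma B.1, the frequencies $|\omega|\le1$ contribute $O(N^{-4})=o(L^{-3})$ to $\|\Delta_N[L\tau,g^{(j)}]\|_f^2$. So the two measures are asymptotically orthogonal. Moreover, $\int_0^1g^2\tau'^{2H}=I_q^{2s+1}I_1^{-2}$. Lemma B.1, (3.1) and (3.2) therefore give

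$$\big\|\phi_L+\Delta_N[L\tau,g^{(j)}]\big\|_f^2\le(1+o(1))\frac A{I_1^2L^3}\Big(D+\frac q2I_q\Big)=(1+o(1))\,\mathcal E_n .\tag{3.11}$$

*The edges.* By symmetry it suffices to treat $y$ near $0$. Put

$$\beta=\frac{2H}{2H+3},\qquad\gamma=\frac{2H+1}{2H+3},$$

so that $L\asymp N^\gamma$ and $2+2\beta-3\gamma=1$.

Near $\theta=0$, the quantities $y$, $\tau$ and $g$ equal $\theta^{3p-1}$, $\theta^{p+1}$ and $\theta^2$, respectively, times positive analytic functions of $\theta^2$. Consequently $\tau(y)/y^\gamma$ and $g(y)/y^\beta$ are positive analytic functions of $y^\beta$ near zero. For $k\ge3$, the functions

$$\tau_k(y)=2^{k\gamma}\tau(2^{-k}y),\qquad g_k(y)=2^{k\beta}g(2^{-k}y)\big(\eta(2y)-\eta(y)\big)$$

thus have derivatives of each order bounded uniformly in $k$ on $[\frac14,3]$. The derivatives $\tau_k'$ are uniformly bounded away from zero there.

Let $2^m\le N<2^{m+1}$. Decompose $1-\eta(2^jy)$ into the terms $\eta(2^{k+1}y)-\eta(2^ky)$, $j\le k<m$, and the remainder $1-\eta(2^my)$. The $k$-th term contributes to $\Delta_N[L\tau,g]$ the measure

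$$2^{-k(1+\beta)}\Delta_{N_k}[2^{-k\gamma}L\tau_k,\,g_k],\qquad N_k=2^{-k}N\ge1 .$$

Here $2^{-k\gamma}L\asymp N_k^\gamma$. By Lemma B.1, its squared norm is at most

$$C2^{-2k(1+\beta)}N_k^{-3\gamma}\le C2^{-k}L^{-3}.$$

The remainder contributes a measure of total variation $O(N^{-1-\beta})$, and so of squared norm $O(N^{-1}L^{-3})$. Summing the norms, we obtain

$$\big\|\Delta_N[L\tau,g-g^{(j)}]\big\|_f\le C2^{-j/2}L^{-3/2}.$$

Combine this with (3.11) and let $j\to\infty$. ∎

### 3.4. Proof of Theorem 2.1 and inequality (2.5)

*(i)* Since $\mathcal E_{n+1}\sim\mathcal E_n$, Proposition 3.5 shows that Lemma 3.2 applies to every design, with $\varrho_n\sim r_n$.

*(ii)* Call a quantity *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in $a\in\mathcal A$. Fix $0<\delta<\min\{H,1\}$. Let $\Omega_n$ be the event that

$$|\zeta|\ge e^{-b\ell/2},\qquad|S_t|\le n,\qquad|S_t-S_{t'}|\le n|t-t'|^\delta$$

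for all $t,t'\in[0,n]$ with $|t-t'|\le1$.

The variable $\zeta$ is normal, with a positive variance not depending on $a$. The paths of $S$ are locally $\delta$-Hölder, by the decay of $f$ and Kolmogorov's criterion. Stationarity and Fernique's theorem therefore show that $\mathbf P(\Omega_n^c)$ is negligible.

On $\Omega_n$, (3.3) gives $Y_t=\zeta e^{bt}+O(n)$ on $[0,n]$. Hence $\tilde b-b$ and $\tilde L-L_n$ are negligible, and $T+1\le n$ for large $n$. Likewise,

$$|\hat b-b|\le Cne^{-bT}/|\zeta|,$$

which is negligible. For $0\le t\le T-\ell$ it follows that

$$e^{-\hat b(T-t)}Y_T-\zeta e^{bt}=\zeta e^{bt}\big(e^{(b-\hat b)(T-t)}-1\big)+e^{-\hat b(T-t)}\big(Y_T-\zeta e^{bT}\big)=O(n^2e^{-b\ell}).$$

By the Hölder bound, replacing $\tilde L$ by $L_n$ changes each $S_{t_i}$ negligibly. Thus on $\Omega_n$ the expression (2.3) differs negligibly from

$$a-b\sigma\int S_{\ell+1+t}\,\mu_n^*(dt),\tag{3.12}$$

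and the projection onto $[-n^2,n^2]$ is inactive for large $n$.

Since $|\hat a_n|\le n^2$ everywhere, the $L^2$ distance between $\hat a_n$ and (3.12) is negligible. By Lemma 3.1 and Proposition 3.6, the variable (3.12) is normal with mean $a$ and variance $(1+o(1))r_n^2$. This proves (ii).

*(iii)* Let $\mu_n$ minimize $\|\mu\|_f$ among the rules supported in $\{0,t_{1,n},\dots,t_{n,n}\}$. Apply Lemma 3.2 with $\varrho_n=\min\{b\sigma\Gamma(s)\|\mu_n\|_f,\,2r_n\}$. It gives $\limsup\|\mu_n\|_f^2/\mathcal E_n\le1$.

Proposition 3.5 then yields the required convergence for the atoms of $\mu_n$. The limit has mass one, so these atoms account for all but $o(n)$ of the design points.

*Inequality (2.5).* Apply Proposition 3.4 with $\varepsilon=1$ to a rule supported in $\{0,h,\dots,nh\}$. Then $k+K\le C/h$, and $\phi$ is supported in an interval of length at most $CT$. As $\int\phi=1$, we get $\int\phi^2\ge1/(CT)$ and $\int\phi'^2\ge1/(CT^3)$. Now use (3.5) and Lemma 3.2. ∎

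## Appendix A. A lower bound for quadrature errors

This appendix supplies the bound of Sacks–Ylvisaker type used in Proposition 3.4. For integer $s$, such bounds are classical [13, 12].

The reduction to Gaussian kernels and the minorant in Lemma A.1 follow the ideas of Cohn and Kumar [4]; see also [3]. The zero count in Lemma A.2 is a standard device of total positivity [7].

For an even kernel $F$, write $F[\nu,\nu']=\iint F(x-y)\,\nu(dx)\,\nu'(dy)$ and $F[\nu]=F[\nu,\nu]$. Let $G_t$ be the Gaussian density with $\hat G_t(\omega)=e^{-t\omega^2}$. Put $\Theta(t)=\sum_{j\ne0}e^{-t(2\pi j)^2}$, so that

$$\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\Theta(t)\,dt=c_H .\tag{A.1}$$

**Lemma A.1.** *For each $t>0$ there is an even, continuous, integrable function $r\ge0$ such that $G_t-r$ is positive definite and $r(0)=\Theta(t)+\int r$.*

*Proof.* Write $G_t(x)=G_t(0)e^{-cx^2}$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with rates $\lambda_i=\lceil i/2\rceil^2$. Put

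$$\Sigma_m=\sum_{i>m}\xi_i,\qquad\Pi_m(x)=\prod_{i>m}\Big(1-\frac{x^2}{\lambda_i}\Big).$$

By Cauchy's beta integral, $\prod_{j>l}(1-x^2/j^2)$ is the characteristic function of the density proportional to $\cos^{2l}(\omega/2)$ on $[-\pi,\pi]$. Hence each $\Pi_m$ is the characteristic function of a law on $[-2\pi,2\pi]$. In particular, $\Pi_0(x)=(\sin\pi x/\pi x)^2$. Define

$$r(x)=G_t(0)\,\Pi_0(x)\,\mathbf E\big[e^{x^2(\Sigma_0-c)};\,\Sigma_0\le c\big].$$

For $|x|<1$ we have $\mathbf Ee^{x^2\Sigma_0}=1/\Pi_0(x)$. On the event $\Sigma_m\le c<\Sigma_{m-1}$, the lack of memory of $\xi_m$ shows that $\Sigma_0-c$ is distributed as $\xi_1+\dots+\xi_m$. Therefore

$$G_t(x)-r(x)=G_t(0)\sum_{m\ge1}\mathbf P(\Sigma_m\le c<\Sigma_{m-1})\,\Pi_m(x).$$

Both sides are entire, so the identity holds for all $x$. Thus $G_t-r$ is positive definite, and $\hat r=\hat G_t$ for $|\omega|\ge2\pi$.

Finally, $r(x)=O(x^{-2})$, and $r$ vanishes at the non-zero integers. Poisson summation gives $r(0)=\hat r(0)+\Theta(t)$. ∎

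**Lemma A.2.** *Let $G=G_t$, and let $\nu_0\ne0$ be a non-negative continuous function with compact support. The infimum of $G[\nu_0-\mu]$ over signed measures $\mu$ with at most $k$ atoms equals the infimum over non-negative ones.*

*Proof.* For a compactly supported finite measure $\nu\ge\nu_0$, let $d(\nu)$ be the infimum of $G[\nu-\mu]$ over non-negative $\mu$ with at most $k$ atoms. It is attained, since the masses in a minimizing sequence are bounded and atoms escaping to infinity can be discarded.

Let a minimizer $\mu^*$ have atoms $x_1,\dots,x_l$ of positive mass, and put $U=G*(\nu-\mu^*)$. Varying the masses and positions gives $U(x_i)=U'(x_i)=0$.

Apply the operator $\prod_{i\le l}\big(\frac d{dx}-\frac{x_i}{2t}\big)^2$ to

$$\frac{U(x)}{G(x)}=\int e^{xy/(2t)-y^2/(4t)}\,(\nu-\mu^*)(dy).$$

It removes $\mu^*$ and leaves a strictly positive function. By Rolle's theorem, $U$ has at most $2l$ real zeros, counted with multiplicity. So its only zeros are the double zeros $x_i$, and it does not change sign. Since $\int U\,d\nu=G[\nu-\mu^*]>0$, we conclude that $U\ge0$.

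Now let $\mu=\mu_+-\mu_-$ have at most $k$ atoms, and put $\nu_\alpha=\nu_0+\alpha\mu_-$. For $0<\delta\le\alpha$, use the minimizer for $\nu_\alpha$ as a competitor for $\nu_{\alpha-\delta}$. Since $U\ge0$, this gives

$$d(\nu_{\alpha-\delta})\le d(\nu_\alpha)+\delta^2G[\mu_-].$$

Iterating with $\delta=1/m$ and letting $m\to\infty$, we get $d(\nu_0)\le d(\nu_1)\le G[\nu_0-\mu]$. ∎

**Proposition A.3.** *Let $0\le\chi\in C_c^\infty$ with $\int\chi^2=1$, and let $w(\omega)=(\kappa+\omega^2)^{-s}$ with $\kappa>0$. If $\nu_k$ are signed measures with at most $k$ atoms, then*

$$\liminf_{k\to\infty}k^{2s}\|\nu_k-\chi\|_w^2\ge c_H\|\chi\|_\infty^{-4s}.$$

*Proof.* Passing to a subsequence, we may assume that $\|\nu_k-\chi\|_w\to0$. Put $h=1/(k\|\chi\|_\infty^2)$ and fix $t>0$. Write $\Theta=\Theta(t)$, $G=G_{h^2t}$ and $R=h^{-1}r(\cdot/h)$, with $r$ from Lemma A.1. Consider

$$Q(\nu)=G[\nu]-2(1+\Theta)\,G[\nu,\chi].$$

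Let $\nu=\sum_{i\le k}\alpha_i\delta_{x_i}$ with $\alpha_i\ge0$. Since $R\ge0$ and $G-R$ is positive definite,

$$G[\nu]\ge2(G-R)[\nu,\chi]-(G-R)[\chi]+\frac{r(0)}h\sum_i\alpha_i^2 .$$

The non-negative function $\Theta G+R$ has integral $r(0)$. Therefore

$$Q(\nu)\ge-(G-R)[\chi]+r(0)\sum_i\Big(\frac{\alpha_i^2}h-2\alpha_i\|\chi\|_\infty\Big)\ge-(G-R)[\chi]-r(0).$$

By Lemma A.2 with $\nu_0=(1+\Theta)\chi$, this bound also holds for signed $\nu$. As $k\to\infty$, the bound tends to $-(1-\int r)-r(0)=-1-\Theta$.

Moreover, $G[\chi]\to1$ and $|G[\nu_k-\chi,\chi]|\le\|\nu_k-\chi\|_w\|\chi\|_{1/w}\to0$. Hence

$$G[\nu_k-\chi]=Q(\nu_k)+2\Theta\,G[\nu_k,\chi]+G[\chi]\ge\Theta-o(1).$$

It remains to apply Fatou's lemma and (A.1) to the identity

$$\|\nu_k-\chi\|_w^2=\frac{h^{2s}}{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\kappa h^2t}\,G_{h^2t}[\nu_k-\chi]\,dt .\qquad∎$$

## Appendix B. Errors of regular designs

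The constant in the next lemma is the one found by Stein [14]. We need a version with uniform bounds and a varying time scale. Recall the definition (3.10).

**Lemma B.1.** *Let $\tau$ be smooth on a compact interval $J$, with $\tau'>0$. Let $g$ be smooth and compactly supported in the interior of $J$. For real $N\ge1$ and $L>0$, the measure $\Delta=\Delta_N[L\tau,g]$ satisfies*

$$|\hat\Delta(\omega)|\le CN^{-2}\quad\text{for }|\omega|\le cN/L,\qquad\|\Delta\|_f^2\le CN^{-4}+L^{2H}N^{-2s}\Lambda_N .$$

*Here $c=\pi/\max\tau'$. The numbers $\Lambda_N\le C$ do not depend on $L$, and*

$$\limsup_{N\to\infty}\Lambda_N\le c_H\int g^2\tau'^{2H}.$$

*The constant $C$ depends only on $f$, $J$, a lower bound for $\tau'$, and bounds for $g$ and finitely many derivatives of $\tau$ and $g$.*

*Proof.* Let $\nu=\Delta_N[\tau,g]$, so that $\hat\Delta(\omega)=\hat\nu(L\omega)$. By Poisson summation,

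$$\hat\nu(\xi)=\sum_{j\ne0}\int g(y)\,e^{i(2\pi jNy-\xi\tau(y))}\,dy .$$

For $|\xi|\le cN$, the derivative of the phase has modulus at least $\pi|j|N$, and its higher derivatives are $O(N)$. Two integrations by parts give the first bound. Since $f$ is integrable and $f\le|\omega|^{-2s}$, the second bound holds with

$$\Lambda_N=\frac{N^{2s}}{2\pi}\int_{|\xi|>cN}\frac{|\hat\nu(\xi)|^2}{|\xi|^{2s}}\,d\xi=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}F_N^*(t)\,dt,$$

where

$$F_N^*(t)=\frac1{2\pi}\int_{|\xi|>cN}|\hat\nu(\xi)|^2e^{-t\xi^2/N^2}\,d\xi .$$

Put $F_N(t)=G_{t/N^2}[\nu]$. The atoms of $\nu$ have masses $O(1/N)$ and are separated by at least $\min\tau'/N$. Its continuous part has a bounded density. Hence $F_N(t)\le C(1+t^{-1/2})$, and

$$F_N^*(t)\le e^{-c^2t/2}F_N(t/2)\le Ce^{-c^2t/2}(1+t^{-1/2}).$$

As $s>\frac12$, this gives $\Lambda_N\le C$.

For fixed $t$, the term of $F_N(t)$ pairing atoms with atoms tends to $\int g^2\sum_{l\in\mathbb Z}G_t(l\tau')$. The other terms together tend to $-\int g^2/\tau'$. By Poisson summation,

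$$F_N^*(t)\le F_N(t)\to\int\frac{g^2}{\tau'}\,\Theta\big(t/\tau'^2\big).$$

The reverse Fatou lemma and (A.1) complete the proof. ∎

## References

[1] R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2:1095–1107, 1974.

[2] K. Benhenni and S. Cambanis. Sampling designs for estimating integrals of stochastic processes. *Ann. Statist.* 20:161–194, 1992.

[3] E. Carneiro, F. Littmann and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.* 365:3493–3534, 2013.

[4] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20:99–148, 2007.

[5] M. El Omari and S. Nadarajah. Two approaches of estimation for a tempered fractional Brownian motion with drift. arXiv:2611.20023, 2026.

[6] K. Es-Sebaiy and M. Es.Sebaiy. Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. *Stat. Methods Appl.* 30:409–436, 2021.

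[7] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[8] K. Kubilius, Yu. Mishura, K. Ralchenko and O. Seleznjev. Consistency of the drift parameter estimator for the discretized fractional Ornstein–Uhlenbeck process with Hurst index $H\in(0,\frac12)$. arXiv:1501.04471, 2015.

[9] M. M. Meerschaert and F. Sabzikar. Tempered fractional Brownian motion. *Statist. Probab. Lett.* 83:2269–2275, 2013.

[10] Yu. Mishura and K. Ralchenko. Asymptotic growth of sample paths of tempered fractional Brownian motions, with statistical applications to Vasicek-type models. *Fractal Fract.* 8(2):79, 2024.

[11] Yu. Mishura, K. Ralchenko and O. Dehtiar. Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion. arXiv:2406.02800, 2024.

[12] K. Ritter. Asymptotic optimality of regular sequence designs. *Ann. Statist.* 24:2081–2096, 1996.

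[13] J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37:66–89, 1966.

[14] M. L. Stein. Predicting integrals of stochastic processes. *Ann. Appl. Probab.* 5:158–170, 1995.

[15] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10:64–74, 1941.

[16] T. Takabatake, J. Yu and C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987, 2025.

[17] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[18] R. A. Vitale. An asymptotically efficient estimate in time series analysis. *Quart. Appl. Math.* 30:421–440, 1973.
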